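# Sufficient Conditions for One Half of the Oettli–Prager Inequalities to Localize the Solutions of an Overdetermined Interval System: a One-Sided Kadison–Singer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each equation of an interval system of linear algebraic equations (ISLAE) amounts to two inequalities. The loss of accuracy caused by keeping only one inequality from each equation is studied. It is proved that, if all leverages of the middle matrix are below a constant depending only on $\varepsilon$, the retained sides can be chosen so that the smallest singular value in the error estimate is multiplied by at least $\sqrt{1/2-\varepsilon}$. This holds for any number of equations and unknowns, and the limiting factor $1/\sqrt2$ is optimal. The result follows from an extension of the Kadison–Singer theorem, in Weaver's form, from squares of linear forms to squares of their positive parts. It is also proved that no bound on the leverages greater than $1/2$ guarantees any positive factor. Conditions for the halved system to lie in one orthant are derived and illustrated by an example.

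**Keywords:** Interval systems · Half-systems · Leverage · Kadison–Singer problem · Error estimation.

## 1 Introduction

A linear model fitted to data with bounded errors leads to an overdetermined ISLAE
$$Ax=b,\qquad |A-A_c|\le A_r,\qquad |b-b_c|\le b_r,$$
where $A_c,A_r\in\mathbb R^{m\times n}$, $b_c,b_r\in\mathbb R^m$, the radii $A_r,b_r$ are nonnegative, and $\operatorname{rank}A_c=n<m$. Its *joined set of solutions* $\mathbf X$ consists of all $x$ that solve $Ax=b$ for some admissible $A$ and $b$.

**Theorem 1 (Oettli–Prager [2]).** $\mathbf X=\{x:\ |A_cx-b_c|\le A_r|x|+b_r\}$.

For $y\in\{\pm1\}^m$ put $D_y=\operatorname{diag}(y)$ and consider the *half-system*
$$\mathbf X_y=\{x:\ D_y(A_cx-b_c)\le A_r|x|+b_r\}.$$
Then $\mathbf X=\mathbf X_y\cap\mathbf X_{-y}$. Erokhin, Kakaev, Kadochnikov and Sotnikov [1] place $\mathbf X$ in one orthant by showing that a half-system already lies there. They take $y$ to be the signs of the least squares residual, and several of their hypotheses concern that particular half. This suggests a question: *can the sides be chosen so that the half-system admits an error estimate comparable to that of the whole system, uniformly in $m$ and $n$?*

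As Section 4 shows, the loss is measured by
$$\kappa(A_c,y)=\min_{u\ne0}\frac{\|(D_yA_cu)_+\|}{\|A_cu\|},$$
where $v_+$ is the componentwise positive part. This is the sine of the angle between the column space of $A_c$ and the orthant with signs $y$. Comparing $u$ with $-u$ gives $\kappa(A_c,y)=\kappa(A_c,-y)\le1/\sqrt2$.

Let $h(A_c)=\max_i(A_cA_c^+)_{ii}$ be the largest *leverage* of an equation. If $h(A_c)=1$, the column space contains a coordinate vector, and $\kappa=0$ for all $y$. If $h(A_c)<1$, some vector orthogonal to the column space has no zero entries, and its signs give $\kappa>0$.

The uniform question has a different answer (Theorem 3). If $h(A_c)$ is below a small constant, then $\kappa$ can be made close to $1/\sqrt2$. But for every $\delta>1/2$ there are matrices with $h(A_c)\le\delta$ for which $\max_y\kappa$ is arbitrarily small.

The closest earlier result is the theorem of Marcus, Spielman and Srivastava [4], which solved the Kadison–Singer problem in Weaver's form [3]. It balances the sums $\sum_i y_i\langle a_i,u\rangle^2$. These sums do not distinguish $a_i$ from $-a_i$, so they cannot select the sides of inequalities. We balance $\sum_i y_i\langle a_i,u\rangle_+^2$. Adding the bounds at $u$ and $-u$ recovers the real Weaver theorem, without the sharp dependence on the leverages found in [4]. Earlier sampling bounds for squared positive parts carry logarithmic factors (see [6, Lemma 3.1]), and random signs do not suffice here (Section 5).

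Applied to incidence matrices, the result is a spectral counterpart of the orientation theorem of Nash-Williams [5]. A graph whose edges have small effective resistances can be oriented so that, for every potential, the ascending edges carry nearly half of the Dirichlet energy.

The proof uses the signing principle of Guo, Fang and Lu [7] in the form given by Karingula and Lovett [8]. Akbas and Sra [9] derived the quadratic Kadison–Singer theorem from this principle by matrix estimates. Volume bounds for bodies of good weights, like the one in Lemma 3, were proved for $\ell_1$ and quadratic sums by Reis and Rothvoss [10]. The main new ingredient is the covering estimate of Lemma 2. Its proof borrows Maurey's random rounding [11], the hashing of [12] and the random rescaling of [13].

## 2 Spade-work

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. In this section $A$ is any $m\times n$ matrix with rows $a_i$ and $\|A\|\le1$. Squares of vectors are taken componentwise. Put
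$$\|z\|_A=\max_{\|u\|\le1}\Big|\sum_i z_i\langle a_i,u\rangle_+^2\Big|,\qquad
\mathcal F(A)=\Big\{\sum_s(Au_s)_+^2:\ \sum_s\|u_s\|^2\le m\Big\},$$
where the sums over $s$ are finite. The seminorm $\|z\|_A$ is at most $\|z\|_\infty$.

For a probability distribution $P$ on $\mathbb R^m$, let $\tau_i(P)$ be the total variation distance between $P$ and its translate by $6e_i$. We shall twice use the inequality
$$\sum_{q\in\mathbb Z}e^{-r|q|}\le\exp(4e^{-r})\qquad(r\ge1).\tag{1}$$

For $w\in\mathbb R^n$ and $t>0$, let $p(w,t)$ be the vector $p$ of least norm with $\|A(w-p)\|_\infty\le t$, and let $N(w,t)=\|p(w,t)\|^2$. The function $N(w,\cdot)$ is nonincreasing, is at most $\|w\|^2$, and vanishes for $t\ge\|Aw\|_\infty$. Also $N(\rho w,t)=\rho^2N(w,t/\rho)$ for $\rho>0$.

**Lemma 1.** *For $0<t\le t'$,*
$$\|p(w,t)-p(w,t')\|^2\le N(w,t)-N(w,t').\tag{2}$$
*Moreover, $p(w,t)=A^\top c$ for some $c$ with*
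$$t\|c\|_1\le N(w,t/2)-N(w,t).\tag{3}$$

*Proof.* The vector $p(w,t)$ is admissible at level $t'$. Hence $\langle p(w,t'),p(w,t)-p(w,t')\rangle\ge0$, which is (2).

The optimality conditions give $p=p(w,t)=\sum_i c_ia_i$ with $c_i\langle a_i,w-p\rangle=t|c_i|$. For $p'=p(w,t/2)$ it follows that $c_i\langle a_i,p'-p\rangle\ge t|c_i|/2$. Therefore $\|p'\|^2-\|p\|^2\ge2\langle p,p'-p\rangle\ge t\|c\|_1$. ∎

**Lemma 2.** *For every $\theta\in(0,1)$ there is $\eta>0$ with the following property. If $\|A\|_F^2\le\eta m$, there is a set $\mathcal N\subset\mathbb R^m$ with $|\mathcal N|\le e^{\theta m}$ such that every $f\in\mathcal F(A)$ has some $\hat f\in\mathcal N$ with $|f_i-\hat f_i|\le\theta$ for all but at most $\theta m$ indices $i$.*

*Proof.* It suffices to prove the conclusion when all rows satisfy $\|a_i\|\le\nu$, for a suitable $\nu=\nu(\theta)$. Indeed, in the general case take $\nu=\nu(\theta/2)$ and $\eta=\theta\nu^2/2$, and replace the at most $\theta m/2$ longer rows by zero.

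Fix $f=\sum_s(Au_s)_+^2\in\mathcal F(A)$. We express $f_i$ approximately as a count, and then recover most of the counts from a short integer code. The constants $T,Q,R,M,K,r,\nu$ are chosen in this order and depend only on $\theta$.

*Step 1: rescaling.* For each $s$ take an independent Poisson process on $(0,\infty)$ with intensity $2T^3\rho^{-3}d\rho$, where $T\ge4$. Let $W$ be the collection of all resulting vectors $w=\rho u_s$, with multiplicities. Almost surely only finitely many of them exceed any given positive norm. The count
$$n_i(t)=\#\{w\in W:\langle a_i,w\rangle>t\}$$
is Poisson with mean $T^3f_i/t^2$. For $t\le t'$, homogeneity and monotonicity of $N$ give
$$\mathbb E\sum_w[N(w,t)-N(w,t')]
=2T^3\sum_s\int_0^\infty\!\big[N(u_s,t/\rho)-N(u_s,t'/\rho)\big]\frac{d\rho}\rho
\le2T^3m\ln\frac{t'}t.\tag{4}$$

For $k\ge0$ put $t_k=32^k$ and $G_k(w)=p(w,t_k)-p(w,t_{k+1})$. Give each $w$ an infinite word of independent uniform letters from $\{1,\dots,K\}$, and let $\ell_k(w)$ be its prefix of length $k+1$. For a word $\beta$ of length $|\beta|=k+1$ put
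$$U_\beta=\sum_w\big(\mathbf 1[\ell_k(w)=\beta]-K^{-k-1}\big)G_k(w).$$
Only finitely many $G_k(w)$, and hence only finitely many $U_\beta$, are nonzero.

*Step 2: good indices.* For an index $i$ write
$$s_k(w)=\langle a_i,p(w,t_k)\rangle,\qquad g_k=s_k-s_{k+1},\qquad\lambda_k=R^{-k-1},$$
$$H_k=\{w:|s_k(w)|>\lambda_k\},\qquad L_k=H_k\cup H_{k+1}.$$
Call $i$ *good* if the following three conditions hold.

- (a) $|n_i(t)/T-f_i|\le\theta$ for $t=T\pm2$.
- (b) For every $k$, the map $\ell_k$ is injective on $L_k$.
- (c) For every $k$ and every $\beta$ of length $k+1$,
$$\Big|\langle a_i,U_\beta\rangle-\sum_{w\in L_k,\ \ell_k(w)=\beta}g_k(w)\Big|\le4^{-k}/8.$$

Let $i$ be uniformly random and independent of everything else. We show that it is good with probability at least $1-\theta/8$. Note that $\mathbb E_i\langle a_i,v\rangle^2\le\|v\|^2/m$ and $\mathbb E_if_i\le1$.

For $t=T\pm2$, the Poisson mean and variance give $\mathbb E|n_i(t)/T-f_i|=O(T^{-1/2})$. Choose $T$ so that (a) fails with probability at most $\theta/40$.

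By (2) and (4), $\mathbb E\sum_wg_k(w)^2\le7T^3$. By Markov's inequality, choose $Q$ so that, except with probability $\theta/40$,
$$\sum_wg_k(w)^2\le Q^{k+1}\quad\text{for all }k.\tag{5}$$
Choose $R\ge8$ with $4\sum_{j\ge1}(16^4Q/R^2)^j\le\theta/40$.

If $w\in H_k$, then $|\langle a_i,w\rangle|$ or $|\langle a_i,p(w,\lambda_k/3)-p(w,t_k)\rangle|$ exceeds $\lambda_k/3$. Using the Poisson intensity in the first case, and (2) and (4) in the second, we obtain
$$\mathbb E|H_k|\le9T^3\lambda_k^{-2}\big(1+2\ln(3t_k/\lambda_k)\big).$$
This bound grows at most geometrically in $k$. Choose $M$ so that, except with probability $\theta/40$,
$$|L_k|\le M^{k+1}\quad\text{for all }k.\tag{6}$$

Now fix $W$ and $i$ satisfying (5) and (6), so that only the words are random. Write $j=k+1$. Condition (b) fails at level $k$ with probability at most $(M^2/K)^j$. The difference in (c) equals
$$Y_\beta-K^{-j}\sum_{w\in L_k}g_k(w),\qquad
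Y_\beta=\sum_{w\notin L_k}\big(\mathbf 1[\ell_k(w)=\beta]-K^{-j}\big)g_k(w).$$
By Cauchy–Schwarz, the subtracted term has modulus at most $16^{-j}$ if $K\ge16\sqrt{MQ}$. The summands of $Y_\beta$ are independent and centered, and $|g_k|\le2\lambda_k$ outside $L_k$. Hence
$$\mathbb EY_\beta^4\le3(Q/K)^{2j}+4\lambda_k^2(Q/K)^j.$$
Summing over the $K^j$ words, we see that some $|Y_\beta|$ exceeds $16^{-j}$ with probability at most
$$3(16^4Q^2/K)^j+4(16^4Q/R^2)^j.$$
Otherwise (c) holds at level $k$, because $2\cdot16^{-j}\le4^{-k}/8$. Choose an integer $K\ge16\sqrt{MQ}$ with
$$\sum_{j\ge1}\big[(M^2/K)^j+3(16^4Q^2/K)^j\big]\le\theta/40.$$
The five failure probabilities add up to at most $\theta/8$.

*Step 3: the code.* Put $\Delta_k=\sum_w[N(w,t_k/2)-N(w,t_{k+1})]$. By (4), $\mathbb E\Delta_k\le9T^3m$. By Markov's inequality we can fix $W$ and the words so that at most $\theta m/2$ indices are not good and $\sum_k2^{-k}\Delta_k\le36T^3m$.

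Apply (3) at $t_k$ and $t_{k+1}$, noting that $t_{k+1}/2\ge t_k$. This gives representations $U_\beta=A^\top C_\beta$ with
$$\sum_{|\beta|=k+1}\|C_\beta\|_1\le2\Delta_k/t_k.$$
Round each entry of $\nu C_\beta$ to a neighboring integer, independently and without bias. Call the result $Z_\beta$, and put $\tilde U_\beta=\nu^{-1}A^\top Z_\beta$. The variance of a rounded entry is at most the modulus of its mean, and $\|a_i\|\le\nu$. Thus both $\mathbb E\|Z_\beta\|_1$ and $\mathbb E\|\tilde U_\beta-U_\beta\|^2$ are at most $\nu\|C_\beta\|_1$. Some rounding therefore satisfies
$$\sum_k16^k\sum_{|\beta|=k+1}\big(\|Z_\beta\|_1+\|\tilde U_\beta-U_\beta\|^2\big)\le\zeta m,\qquad\zeta=144\nu T^3.\tag{7}$$
Since $\|A\|\le1$, all but $64\zeta m$ indices $i$ satisfy
$$|\langle a_i,\tilde U_\beta-U_\beta\rangle|\le4^{-k}/8\quad\text{for all }k\text{ and all }|\beta|=k+1.\tag{8}$$

By (1), the number of integer arrays $Z$ with $\sum_k16^k\sum_{|\beta|=k+1}\|Z_\beta\|_1\le\zeta m$ is at most
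$$\exp\Big(r\zeta m+4m\sum_kK^{k+1}e^{-r16^k}\Big)\qquad(r\ge1).$$
Choose $r$ large and then $\nu$ small, so that this number is at most $e^{\theta m}$ and $64\zeta\le\theta/2$.

*Step 4: decoding.* Given such an array $Z$ and an index $i$, set $\hat\sigma_\beta=0$ for all sufficiently long words. Define the other values recursively by
$$\hat\sigma_\beta=\langle a_i,\tilde U_\beta\rangle+\sum_{\beta'}\hat\sigma_{\beta'}\,\mathbf 1\big[|\hat\sigma_{\beta'}|>4^{-k-1}\big],\qquad|\beta|=k+1,$$
where $\beta'$ runs over the extensions of $\beta$ by one letter. Put
$$\hat f_i=T^{-1}\#\{\beta:\ |\beta|=1,\ \hat\sigma_\beta>T\}.$$
The vector $\hat f$ depends only on $Z$ and $A$. Let $\mathcal N$ be the set of all these vectors.

Take the array from (7), and let $i$ be a good index satisfying (8). At most $\theta m$ indices are excluded. Put $\sigma_\beta=\sum_{w\in H_k,\ \ell_k(w)=\beta}s_k(w)$. We claim that
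$$|\hat\sigma_\beta-\sigma_\beta|\le4^{-k}\qquad(|\beta|=k+1).\tag{9}$$
Both quantities vanish for large $k$. Suppose that (9) holds at level $k+1$. By (b), at most one extension of $\beta$ has $\sigma_{\beta'}\ne0$, and the recursion discards all extensions with $\sigma_{\beta'}=0$. So the sum in the recursion differs from $\sum_{\beta'}\sigma_{\beta'}$ by at most $2\cdot4^{-k-1}$. Again by (b), the quantity
$$\sum_{\beta'}\sigma_{\beta'}+\sum_{w\in L_k,\ \ell_k(w)=\beta}g_k(w)$$
differs from $\sigma_\beta$ by at most $\lambda_k+\lambda_{k+1}\le4^{-k}/4$. Together with (c) and (8), the errors total at most $4^{-k}(\frac12+\frac14+\frac18+\frac18)$. This proves (9).

Finally, $|s_0(w)-\langle a_i,w\rangle|\le1$. Hence (b) and (9) at level $0$ give $n_i(T+2)\le T\hat f_i\le n_i(T-2)$. By (a), $|\hat f_i-f_i|\le\theta$. ∎

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. If $\|A\|_F^2\le\eta m$, there is a symmetric, finitely supported distribution $P$ on $\{z:\|z\|_A\le\varepsilon\}$ with $\sum_i\tau_i(P)\le m/8$.*

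*Proof.* It is enough to obtain support in $\{\|z\|_A\le145\varepsilon\}$. Let $I=[-1,1]^m$, let $\mathcal C=\operatorname{conv}\{\pm(Au)_+^2:\|u\|\le1\}$, and put
$$\varphi(\xi)=\min_z\Big(\|\xi-z\|_1+\frac m\varepsilon\|z\|_A\Big).$$
This infimal convolution is the support function of $I\cap\frac m\varepsilon\mathcal C$. Every point of that intersection has the form $(f-f')/\varepsilon$ with $f,f'\in\mathcal F(A)$.

Apply Lemma 2, with $\theta$ to be chosen below, and truncate the entries of $(\hat f-\hat f')/\varepsilon$ to $[-1,1]$. We obtain at most $e^{2\theta m}$ points of $I$ that approximate the intersection within $6\theta m/\varepsilon$ in the $\ell_1$ norm. For $\xi$ uniform on $I$, the standard bound for the maximum of sub-Gaussian variables now gives
$$\mathbb E\varphi(\xi)\le\theta'm,\qquad\theta'=2\sqrt\theta+6\theta/\varepsilon.$$

Since $\varphi(\xi)\le\|\xi\|_1\le m$, a minimizer $z$ satisfies $\|z\|_A\le\varepsilon$. Rounding $(\xi-z)/\varepsilon$ toward zero gives $q\in\mathbb Z^m$ with
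$$\|q\|_1\le\varphi(\xi)/\varepsilon,\qquad\|\xi-\varepsilon q\|_A\le2\varepsilon.$$
Let $F=\{z\in I:\|z\|_A\le2\varepsilon\}$. By Anderson's inequality [14], translating a symmetric convex set does not increase the volume of its intersection with $I$. Thus Jensen's inequality and (1) give, for $r\ge1$,
$$e^{-r\theta'm/\varepsilon}\le\mathbb Ee^{-r\varphi(\xi)/\varepsilon}
\le\sum_{q\in\mathbb Z^m}e^{-r\|q\|_1}\,\mathbb P\big(\|\xi-\varepsilon q\|_A\le2\varepsilon\big)
\le e^{4me^{-r}}2^{-m}\operatorname{vol}F.$$
Choosing $r$ large and then $\theta$ small, we get $\operatorname{vol}F\ge2^me^{-\varepsilon m}$.

Put $F_t=F+tI$. Then $\operatorname{vol}F_\varepsilon\le2^me^{\varepsilon m}$. By the mean value theorem, the derivative of $\ln\operatorname{vol}F_t$ is at most $2m$ for some $t\in(0,\varepsilon)$. The derivative of $\operatorname{vol}F_t$ equals $2\sum_i\operatorname{vol}_{m-1}(\pi_iF_t)$, where $\pi_i$ is the projection along $e_i$. Consequently
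$$\sum_i\operatorname{vol}\big(F_t\setminus(F_t+e_i/8)\big)\le\frac18\sum_i\operatorname{vol}_{m-1}(\pi_iF_t)\le\frac m8\operatorname{vol}F_t.$$

So the uniform distribution on $48F_t$ has $\sum_i\tau_i\le m/8$, and $\|z\|_A\le144\varepsilon$ on its support. Round it to the nearest point of the grid $\lceil1/\varepsilon\rceil^{-1}\mathbb Z^m$. Rounding preserves symmetry and commutes with translation by $6e_i$, so it does not increase $\tau_i$. It adds at most $\varepsilon$ to the seminorm. ∎

The following statement is a special case of [8, Lemma 1.4], which simplifies the signing theorem of [7].

**Theorem 2 ([7, 8]).** *Let $P$ be a finitely supported distribution on $\mathbb R^m$ with mean zero and $\tau_i(P)\le1/3$ for every $i$. Then the convex hull of its support contains a vector of $\{\pm1\}^m$.*

## 3 Main result

**Theorem 3.**

1. *For every $\varepsilon\in(0,1/2)$ there is $\delta(\varepsilon)>0$, independent of $m$ and $n$, with the following property. If $\|A\|\le1$ and $\|a_i\|^2\le\delta(\varepsilon)$ for all $i$, then some $y\in\{\pm1\}^m$ satisfies*
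$$\Big|\sum_iy_i\langle a_i,u\rangle_+^2\Big|\le\varepsilon\|u\|^2\quad\text{for all }u\in\mathbb R^n.\tag{10}$$
2. *If $h(A_c)\le\delta(\varepsilon)$, then $\kappa(A_c,y)\ge\sqrt{1/2-\varepsilon}$ for some $y$.*
3. *For every $\delta\in(1/2,1)$ and every $c>0$ there is a matrix $A_c$ with orthonormal columns such that $h(A_c)\le\delta$ and $\kappa(A_c,y)\le c$ for all $y$.*

*Proof.*

**1.** Lemma 3 bounds $\tau_i$ only on average, while Theorem 2 needs a bound for every $i$. We obtain it by applying the lemma to suitable blocks of rows.

Take $\eta$ from Lemma 3 for $\varepsilon/2$. Choose an integer $J\ge1$ with $2^{1-J}\le\eta/2$, and put $\delta=\eta/(2J)$. By adding zero rows, assume that $m+1$ is a power of two.

Let $\mathcal P$ be the convex set of symmetric, finitely supported distributions on $\{\|z\|_A\le\varepsilon\}$. By Theorem 2, it suffices to find $P\in\mathcal P$ with all $\tau_i(P)\le1/3$. Suppose that there is none. The functions $\tau_i$ are convex, so separation (as in [7, Lemma 3.3]) gives weights $\mu_i\ge0$ of sum one with
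$$\sum_i\mu_i\tau_i(P)\ge1/3\quad\text{for all }P\in\mathcal P.\tag{11}$$

Order the rows so that $\mu_1\ge\mu_2\ge\cdots$. Let $A_l$ consist of the rows with $2^l\le i<2^{l+1}$. Let $V_l$ be the span of the rows of $A_0,\dots,A_l$, with $V_l=\{0\}$ for $l<0$. Let $\Pi_l$ be the orthogonal projector onto $V_l\cap V_{l-J}^\perp$. Put
$$M_l=\begin{bmatrix}A_l\\ J^{-1/2}\Pi_l\end{bmatrix},\qquad A_l'=A_lM_l^+.$$
Then $A_l=A_l'M_l$. Each of the mutually orthogonal spaces $V_k\cap V_{k-1}^\perp$ enters at most $J$ of the projectors, so
$$\sum_l\|M_lu\|^2\le2\|u\|^2.\tag{12}$$

Since $M_lM_l^+$ is an orthogonal projector, $\|A_l'\|\le1$ and $\|\Pi_lM_l^+\|\le\sqrt J$. Write
$$A_l'=(A_l-A_l\Pi_l)M_l^++A_l\Pi_lM_l^+.$$
The first term has rank at most $\dim V_{l-J}\le2^{l+1-J}$. The second has squared Frobenius norm at most $J\delta2^l$. Project the columns of $A_l'$ onto the range of the first term and onto its orthogonal complement. Using $\|A_l'\|\le1$ for the first projection, we get
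$$\|A_l'\|_F^2\le2^{l+1-J}+J\delta2^l\le\eta2^l.$$

Lemma 3 therefore provides a distribution $P_l$ for each $A_l'$. Let $P$ be their product. By (12), every $z$ in its support satisfies
$$\Big|\sum_iz_i\langle a_i,u\rangle_+^2\Big|\le\frac\varepsilon2\sum_l\|M_lu\|^2\le\varepsilon\|u\|^2.$$
Hence $P\in\mathcal P$. Each $\tau_i(P)$ equals the corresponding distance for the factor containing $i$. As the weights are nonincreasing,
$$\sum_i\mu_i\tau_i(P)\le\frac18\sum_l2^l\mu_{2^l}\le\frac14\sum_i\mu_i=\frac14.$$
This contradicts (11).

**2.** Apply part 1 to $A=A_c(A_c^\top A_c)^{-1/2}$, whose squared row norms are the leverages. For $v=Au$ we have $\|v\|=\|u\|$ and
$$\|(D_yv)_+\|^2=\frac12\|v\|^2+\frac12\sum_iy_i(v_i)_+^2-\frac12\sum_iy_i(-v_i)_+^2.$$
By (10) at $u$ and $-u$, this is at least $(1/2-\varepsilon)\|v\|^2$.

**3.** Fix a rational $\gamma$ and a real $\alpha$ with $1-\delta<\gamma<\alpha<1/2$. Choose an integer $L_0$ and then $\omega>0$ so that
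$$\big(1+7\omega\sqrt{L_0+1}\big)^2\le\delta\sum_{k=0}^{L_0}\gamma^k.\tag{13}$$
An integer $L\ge L_0$, and after it an integer $d$ for which $d'=d/\gamma$ is an integer, will be taken large.

*Construction.* Bipartite graphs with any two prescribed degrees and arbitrarily large girth exist [15]. Take one of girth at least $4L+6$, with $m$ left vertices of degree $d$ and $\gamma m$ right vertices of degree $d'$. Let $B$ be its $\gamma m\times m$ biadjacency matrix, with independent random signs on the edges.

For fixed sign vectors $z$ and $y$, Hoeffding's inequality gives $\mathbb P(z^\top By>2m\sqrt d)\le e^{-2m}$. There are fewer than $4^m$ such pairs, so the edge signs can be fixed with
$$\|By\|_1\le2m\sqrt d\quad\text{for all }y\in\{\pm1\}^m.\tag{14}$$
Let $E$ be spanned by the eigenvectors of $B^\top B$ with eigenvalues at most $\omega^2d'$. Let the columns of $A_c$ be an orthonormal basis of $E$. Then
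$$\|Bv\|\le\omega\sqrt{d'}\,\|v\|\quad(v\in E),\qquad
\operatorname{dist}(v,E)\le\frac{\|Bv\|}{\omega\sqrt{d'}}\quad(v\in\mathbb R^m).\tag{15}$$

*Leverages.* Fix a left vertex $j$. Its neighborhood of radius $2L+2$ is a tree rooted at $j$. Label each vertex of the tree by the product of the edge signs on its path to the root. Let $\phi_k$ and $\psi_k$ be the unit vectors obtained by restricting these labels to depths $2k$ and $2k+1$, respectively, and normalizing. For $k\le L$,
$$B^\top\psi_k=\sqrt{d_k}\,\phi_k+\sqrt{d'-1}\,\phi_{k+1},$$
where $d_0=d$ and $d_k=d-1$ for $k\ge1$.

Let $v\in E$ be a unit vector. For large $d$, (15) gives $|\sqrt\gamma\langle v,\phi_k\rangle+\langle v,\phi_{k+1}\rangle|\le2\omega$. Hence
$$\big|\langle v,\phi_k\rangle-(-\sqrt\gamma)^kv_j\big|\le\frac{2\omega}{1-\sqrt\gamma}\le7\omega.$$
The vectors $\phi_0,\dots,\phi_{L_0}$ are orthonormal, so Bessel's inequality and (13) yield $v_j^2\le\delta$. The $j$th leverage is the maximum of $v_j^2$ over unit $v\in E$. Thus $h(A_c)\le\delta$.

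*Every orthant is close to $E$.* Fix $y$. Call a right vertex $i$ *balanced* if $|(By)_i|\le(1-2\alpha)d'$. In that case row $i$ of $BD_y$ contains each sign at least $\alpha d'$ times. By (14), at most $2m\sqrt d/((1-2\alpha)d')$ right vertices are unbalanced.

For a root $j$, construct $\lambda\in\mathbb R^m$, $\lambda\ge0$, starting from $\lambda_j=1$. At each balanced vertex of depth $2k+1$ with $k<L$, divide the value of its parent equally among those children whose entry in $BD_y$ is opposite to the parent's entry. All other coordinates of $\lambda$ are zero. At depth $2k$ the values are at most $(\alpha d')^{-k}$, and their sum is at most $d^k$.

The vector $BD_y\lambda$ can be nonzero only at depth $2L+1$ and at unbalanced vertices of smaller depth. There its modulus equals the value of the parent. Depth $2L+1$ contributes at most $d(\gamma/\alpha)^L$ to its squared norm. A right vertex has depth $2k+1$ for at most $d'(dd')^k$ roots. Averaging over the roots, we find one with
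$$\|BD_y\lambda\|^2\le d\Big(\frac\gamma\alpha\Big)^L+\frac{2\sqrt d}{1-2\alpha}\sum_{k<L}\Big(\frac\gamma{\alpha^2}\Big)^k.$$

By (15), the distance $\rho$ from $D_y\lambda$ to $E$ becomes arbitrarily small, uniformly in $y$, when first $L$ and then $d$ is taken large. Let $v$ be the projection of $-D_y\lambda$ onto $E$. Then $\|v\|\ge1-\rho$ and $\|(D_yv)_+\|\le\rho$. Therefore $\kappa(A_c,y)\le\rho/(1-\rho)\le c$. ∎

## 4 Estimation of the error of an arbitrary solution of a half-system and its membership in one orthant

Let $\sigma_{\min}^{A_c}$ be the smallest singular value of $A_c$, and let $\sigma_{\max}^{A_r}=\|A_r\|$. Put $\hat x=A_c^+b_c$, $\Delta b_c=b_c-A_c\hat x$ and $S=\operatorname{diag}(\operatorname{sign}\hat x)$.

**Theorem 4.** *Let $\kappa=\kappa(A_c,y)$ satisfy $\kappa\sigma_{\min}^{A_c}>\sigma_{\max}^{A_r}$.*

1. *If $x_0\in\mathbf X$, in particular if $x_0$ solves the unknown exact system, then every $x\in\mathbf X_y$ satisfies*
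$$\|x-x_0\|\le\frac{2\big(\sigma_{\max}^{A_r}\|x_0\|+\|b_r\|\big)}{\kappa\sigma_{\min}^{A_c}-\sigma_{\max}^{A_r}}.$$
2. *If*
$$\min_j|\hat x_j|>\gamma_y=\frac{\sigma_{\max}^{A_r}\|\hat x\|+\|\Delta b_c\|+\|b_r\|}{\kappa\sigma_{\min}^{A_c}-\sigma_{\max}^{A_r}},$$
*then $\mathbf X_y=\{x:(D_yA_c-A_rS)x\le D_yb_c+b_r\}$. This is a bounded, possibly empty, convex polyhedron contained in the open orthant of $\hat x$.*

*Proof.* Let $x\in\mathbf X_y$, let $x'$ be arbitrary, and put $u=x-x'$. Then
$$D_yA_cu\le|b_c-A_cx'|+A_r|x'|+b_r+A_r|u|.$$
Taking positive parts and norms gives
$$\big(\kappa\sigma_{\min}^{A_c}-\sigma_{\max}^{A_r}\big)\|u\|\le\|b_c-A_cx'\|+\sigma_{\max}^{A_r}\|x'\|+\|b_r\|.$$
For part 1 take $x'=x_0$ and use Theorem 1. For part 2 take $x'=\hat x$. Then $\|x-\hat x\|\le\gamma_y$, so $|x|=Sx>0$ and $x$ lies in the stated polyhedron. The reverse inclusion follows from $A_rSx\le A_r|x|$. ∎

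For the whole system, the same argument gives these bounds with $\kappa=1$. So when $h(A_c)\le\delta(\varepsilon)$, discarding half of the inequalities only replaces $\sigma_{\min}^{A_c}$ by $\sqrt{1/2-\varepsilon}\,\sigma_{\min}^{A_c}$. The signs depend on $A_c$ alone, and the discarded half $\mathbf X_{-y}$ obeys the same bounds.

The dependence on $\kappa$ is unavoidable. Let $A_c$ have orthonormal columns, let a unit vector $u$ attain the minimum defining $\kappa$, and take $A_r=0$, $b_c=0$, $b_r=(D_yA_cu)_+$. Then $\mathbf X$ lies in the ball of radius $\kappa$ about the origin, whereas $u\in\mathbf X_y$. For the matrices of Theorem 3(3), every choice of sides therefore enlarges the solution set by a factor of at least $1/c$ for some radii.

## 5 Numerical example

Take $n=1$, $m=101$, $A_r=0$, $b_r=(1,\dots,1)^\top$ and
$$A_c=(1,\dots,1,\ 0.01)^\top,\qquad b_c=(5.00001,\dots,5.00001,\ -0.05)^\top.$$
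Here $h(A_c)<0.01$, $\hat x=5$, $\Delta b_c=(10^{-5},\dots,10^{-5},-0.1)^\top$ and $\mathbf X=[4.00001,\ 6.00001]$.

| Choice of sides | $\kappa$ | $\mathbf X_y$ |
|---|---|---|
| Signs of the residual, as in [1] | $\approx0.0010$ | $[-105,\ 6.00001]$ |
| Alternating signs | $\approx0.7071$ | $[4.00001,\ 6.00001]$ |

The first half-system does not determine the sign of the coefficient, although all leverages are small. For the second, $\gamma_y\approx1.44<5$, and Theorem 4 applies.

Now form a block-diagonal system from $n$ copies of this one. The leverages do not change. Independent random signs give a bounded half-system with probability $(1-2^{-100})^n$, which tends to zero as $n$ grows. The same happens with blocks of any fixed size, so no constant bound on the leverages makes random signs sufficient.

## 6 Conclusion

When no equation has appreciable leverage, the Oettli–Prager inequalities split into two halves, each containing one side of every equation, and either half admits essentially the error estimate of the whole system. Keeping the leverages away from one does not guarantee this.

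Let $\delta^*$ be the supremum of those $\delta$ for which $h(A_c)\le\delta$ guarantees a lower bound on $\max_y\kappa(A_c,y)$ that is positive and independent of the dimensions. Theorem 3 gives $0<\delta^*\le1/2$. The exact value is not determined here, and the lower bound produced by the proof is very small. The value $1/2$ is a natural candidate, since it is the ratio $n/m$ at which a random subspace begins to meet a given orthant [16]. The proof also establishes only the existence of the signs. Finding them in polynomial time remains open.

## References

1. Erokhin, V., Kakaev, V., Kadochnikov, A., Sotnikov, S.: Sufficient conditions for the joined set of solutions of the overdetermined interval system of linear algebraic equations membership to only one orthant. arXiv:2206.09773 (2022)
2. Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. 6, 405–409 (1964)
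3. Weaver, N.: The Kadison–Singer problem in discrepancy theory. Discrete Math. 278, 227–239 (2004)
4. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann. Math. 182, 327–350 (2015)
5. Nash-Williams, C.St.J.A.: On orientations, connectivity and odd-vertex-pairings in finite graphs. Canad. J. Math. 12, 555–567 (1960)
6. Yoshida, Y.: Beyond cut balance: spectral sparsification of the nonlinear directed Laplacian. arXiv:2609.08177 (2026)
7. Guo, S., Fang, E.X., Lu, J.: Vector balancing via directional total variation. arXiv:2609.11189 (2026)
8. Karingula, S.R., Lovett, S.: An elementary proof of the Komlós conjecture. arXiv:2609.20979 (2026)
9. Akbas, E., Sra, S.: Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785 (2026)
10. Reis, V., Rothvoss, T.: Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026)
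11. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5. École Polytechnique (1981)
12. Charikar, M., Chen, K., Farach-Colton, M.: Finding frequent items in data streams. Theoret. Comput. Sci. 312, 3–15 (2004)
13. Andoni, A., Krauthgamer, R., Onak, K.: Streaming algorithms via precision sampling. In: Proc. FOCS 2011, pp. 363–372 (2011)
14. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170–176 (1955)
15. Füredi, Z., Lazebnik, F., Seress, Á., Ustimenko, V.A., Woldar, A.J.: Graphs of prescribed girth and bi-degree. J. Combin. Theory Ser. B 64, 228–239 (1995)
16. Wendel, J.G.: A problem in geometric probability. Math. Scand. 11, 109–111 (1962)
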